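\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{\bf Distribution-Free Inference for AR(1) Panel Data\\
with Arbitrary Cross-Sectional Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study an AR(1) panel with $N$ units and $T$ periods whose innovation
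vectors are independent over time and have an unknown law on $\R^N$. The law
is only required to give no mass to hyperplanes. It need not have any moment,
it may contain fixed effects, and the units may depend on each other in any
linear or nonlinear way. We show that pooling still improves the convergence
rate by the factor $\sqrt{\min(N,T)}$, and that this is the best possible
factor. In the stationary case we find the exact asymptotic minimax risk over
all such laws. It equals the minimax risk over centered normal laws with
unknown covariance, so heavy tails, skewness, nonlinear dependence and fixed
effects carry no further cost. For symmetric laws the result extends through
the mildly integrated, nearly non-stationary and unit root cases, and a unit
root test that is valid in every finite sample attains the maximin local
power. In the explosive case the optimal rate is again attained uniformly over
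all laws. The proofs use the rank of the panel and its symmetry in time in
place of limit theorems across units.

\section{Introduction}

For a single series $y_t=\rho y_{t-1}+\eps_t$, $t=1,\dots,T$, with $y_0=0$ and
independent and identically distributed (i.i.d.) standardized errors, the
accuracy of the least squares estimator (LSE) of $\rho$ is governed by
\begin{equation}\label{J}
J(\rho)=\E\sum_{t=1}^Ty_{t-1}^2=\sum_{j=1}^{T-1}(T-j)\rho^{2(j-1)} .
\end{equation}
This quantity behaves like $T/(1-\rho^2)$ if $|\rho|<1$, like $T^2/2$ if
$|\rho|=1$, and like $\rho^{2T}/(\rho^2-1)^2$ if $|\rho|>1$. The error of the
LSE has order $J(\rho)^{-1/2}$, but its limit law depends on the case: see Mann
and Wald (1943), White (1958) and Anderson (1959). Coefficients that approach
one were treated by Chan and Wei (1987), Phillips (1987) and Phillips and
Magdalinos (2007).

A panel consists of $N$ series with a common coefficient. With
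$y_t=(y_{1t},\dots,y_{Nt})'$, the model is
\begin{equation}\label{model}
y_t=\rho y_{t-1}+\eps_t,\qquad t=1,\dots,T,\qquad y_0=0 .
\end{equation}
Suppose that all $NT$ innovations are i.i.d.\ with mean zero and finite
variance. Extending the unit root result of Levin and Lin (1992), Shen and Pang
(2016) obtained a normal limit for the pooled LSE in each of the above cases,
with
\begin{equation}\label{pool}
\hat\rho-\rho=O_P\big((NJ(\rho))^{-1/2}\big).
\end{equation}
Thus a panel offers a gain of $\sqrt N$ in accuracy and a single method of
inference for all $\rho$. Both come from the central limit theorem across
units. Both can be lost when the units share a shock; see O'Connell (1998),
Phillips and Sul (2003) and Breitung and Das (2008).

There are two main remedies. The first models the dependence by a few factors
and weakly dependent remainders, as in Bai and Ng (2004), Moon and Perron
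(2004), Pesaran (2007) and Moon and Weidner (2017). The second allows general
dependence in a narrow panel. It includes the bootstrap tests of Chang (2004)
and Palm, Smeekes and Urbain (2011), where $N$ is fixed, and the generalized
least squares and invariant tests of O'Connell (1998) and Holgersson,
M{\aa}nsson and Shukur (2013). The optimality theory closest to ours is
Gaussian. Hahn and Kuersteiner (2002) and Moon, Perron and Phillips (2007) treat
independent units. Wichert, Becheri, Drost and van den Akker (2019) obtain the
power envelope for unit root tests under a factor structure with $N/T\to0$, and
remark that normality appears hard to remove.

We ask how much of \eqref{pool} remains when the cross section is not modeled
at all. Let $\eps_1,\dots,\eps_T$ be i.i.d.\ vectors whose law $F$ belongs to
\[
\cF=\{\text{laws on $\R^N$ that give mass zero to every affine hyperplane}\}.
\]
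Let $\cF_s$ be the subclass in which $\eps_t$ and $-\eps_t$ have the same law.
Every law with a density is in $\cF$. So is the law of $(f,f^2,\dots,f^N)'$ for
a continuous scalar $f$, although one shock then drives the whole panel. Since
$F$ is not centered, fixed effects are included. Some rank condition is needed,
because otherwise all units could be copies of each other. Put
\begin{equation}\label{nu}
n=\min(N,T),\qquad
\nu=\frac T3\Big\{1-\Big(1-\frac nT\Big)^3\Big\},\qquad\text{so that}\quad
\frac n3\le\nu\le n .
\end{equation}
As $n\to\infty$, with no relation between $N$ and $T$, we prove the following.
\begin{enumerate}
\item If $n(1-|\rho|)\to\infty$, the asymptotic minimax squared error over
$\cF$ is exactly $1/(\nu J(\rho))$. Over $\cF_s$ this holds throughout
$|\rho|\le1+O(1/T)$.
\item Over $\cF_s$, a sign-flip unit root test has level $\alpha$ in every
finite sample and attains the maximin local power.
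\item For explosive roots, including mildly explosive roots with
$|\rho|^T\ge T^{12}$, the optimal rate $(nJ(\rho))^{-1/2}$ is attained
uniformly over $\cF$.
\end{enumerate}
The lower bounds use only normal laws and follow the classical invariance
method of Hunt and Stein and of James and Stein (1961). The contribution of this
paper is that these bounds can be attained for every law. We know of no earlier
result that gives the gain from pooling with neither a moment condition nor a
model of the dependence. Our starting point, averaging over permutations or sign
changes of the observations, goes back to Wald and Wolfowitz (1943) and Dufour
and Roy (1985) for serial correlations, and to Eaton and Efron (1970) for
Hotelling's statistic.

Section 2 defines the estimator and proves the general theorem. Section 3
derives the minimax risk and confidence sets, and then treats the unit root and
explosive cases.

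\section{Asymptotics for the estimator of $\rho$}

Throughout, $T\ge4$. Limits are taken along an arbitrary sequence of
$(N,T,\rho,F)$ with $n\to\infty$, so they are uniform in $F$. We consider two
cases:
\[
\text{(P)}\quad F\in\cF,\ \ n(1-|\rho|)\to\infty;\qquad\qquad
\text{(S)}\quad F\in\cF_s,\ \ |\rho|\le1+c_0/T ,
\]
where $c_0\ge0$ is fixed. Positive constants $c,C$ may depend on $c_0$. We write
$|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$
for the operator, Frobenius and nuclear norms. Also
$\langle X,X_1\rangle=\tr(X'X_1)$, $\iota$ is a vector of ones, and $M_0$ is the
projection onto $\iota^\perp$.

Let $Y$ and $\cE$ be the $T\times N$ matrices with rows $y_t'$ and $\eps_t'$.
Let $S$ be the $T\times T$ lag matrix, with ones just below the diagonal, and put
\[
D_r=I-rS,\qquad L_r=SD_r^{-1},\qquad H_r=L_r+L_r' .
\]
Then $\|L_r\|_F^2=J(r)$. The matrix $H_r$ has zero diagonal and off-diagonal
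entries $r^{|s-t|-1}$.

In case (P), let $\cG$ be the group of $T\times T$ permutation matrices, and
$\cA$ the space of symmetric matrices with zero diagonal and zero row sums. In
case (S), let $\cG$ be the group of signed permutation matrices, and $\cA$ the
space of symmetric matrices with zero diagonal. The dimension of $\cA$ is
$T(T-3)/2$ and $T(T-1)/2$, respectively. Let $\proj$ be the orthogonal
projection onto $\cA$, and let $A_r=\proj H_r$. If $X$ is symmetric with zero
diagonal, then $\proj X=X$ in case (S). In case (P),
\begin{equation}\label{center}
\proj X=X-\iota a'-a\iota'+2\diag(a),\qquad
a=\{(T-2)I+\iota\iota'\}^{-1}X\iota ,
\end{equation}
which is the U-centering of Sz\'ekely and Rizzo (2014). Here
$|a|\le C\|X\|/\sqrt T$. So in both cases
\begin{equation}\label{projb}
\|X-\proj X\|_F\le C\|X\| .
\end{equation}

Apply the Gram--Schmidt process to the first $n$ columns of the residual matrix
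$D_rY$. They are linearly independent almost surely, because $F\in\cF$. Call the
resulting unit vectors $q_1(r),\dots,q_n(r)$, and define
\begin{equation}\label{psi}
w_k=\frac{T+n+1-2k}{2},\qquad W(r)=\sum_{k=1}^nw_k\,q_k(r)q_k(r)',\qquad
\psi(r)=\langle W(r),A_r\rangle .
\end{equation}
The numbers $2w_k$ are those in the covariance estimator of James and Stein
(1961).

Let $\rho_1$ be the LSE from the first unit alone, fitted with an intercept. In
case (P) the starting value is $\tilde\rho=\rho_1$. In case (S), let $Y_*$
consist of the first $\lceil\sqrt n\rceil$ columns of $Y$, and take one
generalized least squares step:
\[
\tilde\rho=\frac{\tr\{\tilde\Omega^{-1}(SY_*)'Y_*\}}
{\tr\{\tilde\Omega^{-1}(SY_*)'SY_*\}},\qquad
\tilde\Omega=(D_{\rho_1}Y_*)'D_{\rho_1}Y_* .
\]
The estimator $\hat\rho$ is the zero of the continuous function $\psi$ nearest
to $\tilde\rho$. We take the smaller zero in a tie, and $\tilde\rho$ itself if
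there is no zero.

\begin{theorem}\label{main}
(1) In each of the cases (P) and (S),
\[
\sqrt{\nu J(\rho)}\,(\hat\rho-\rho)=Z+o_P(1),\qquad
Z=\frac{\psi(\rho)}{\sqrt{\nu J(\rho)}},\qquad
\E Z=0,\qquad \E Z^2\le\frac{T}{T-3}.
\]
(2) Let $\rho_0\in\R$ and $0<K<\sqrt\nu$. Every estimator $\check\rho$ based on
all $N$ units satisfies
\[
\sup_{\rho,\,\Omega}\ \E\min\{\nu J(\rho_0)(\check\rho-\rho)^2,\,4K^2\}
\ \ge\ \frac{1}{(1-K/\sqrt\nu)^{-2}+\pi^2/K^2},
\]
where the supremum is over $|\rho-\rho_0|\le K/\sqrt{\nu J(\rho_0)}$ and
$F=N(0,\Omega)$ with $\Omega$ positive definite.
\end{theorem}

\begin{remark}
In case (P) the residuals are never demeaned. The fixed effects are handled by
centering $H_r$, and $\psi(\rho)$ has mean exactly zero. So the bias of Nickell
(1981) does not arise, although it would be as large as the standard error when
$N$ and $T$ are comparable.
\end{remark}

\begin{remark}
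An observed initial value $y_0\ne0$ is allowed if the innovations satisfy our
assumptions conditionally on it. For the class $\cF$, use $y_t-y_0$, which only
shifts $F$. For $\cF_s$, use $N-1$ linearly independent combinations of the
units that annihilate $y_0$. This lowers $\nu$ by at most one.
\end{remark}

We prepare the proof with some identities and three lemmas. The index $r$ is
omitted when $r=\rho$. With $\delta=\rho-r$,
\begin{equation}\label{resid}
D_rY=(I+\delta L)\cE,\qquad L_r=L(I+\delta L)^{-1}.
\end{equation}
In particular, $J(r)/J\to1$ whenever $|\delta|\,\|L\|\to0$. Put
$\mu=\min\{T,1/(1-|\rho|)_+\}$. For $|\rho|\le1+c_0/T$, summing geometric series
gives
\begin{equation}\label{mu}
cT\mu\le J\le CT\mu,\qquad \|L\|\le C\mu,\qquad
\max_t\,(|Le_t|^2+|L'e_t|^2)\le C\mu .
\end{equation}

Let $P_k(r)=\sum_{j\le k}q_j(r)q_j(r)'$, and let $\gamma_k=w_k-w_{k+1}>0$ with
the convention $w_{n+1}=0$. Then $W(r)=\sum_k\gamma_kP_k(r)$ and
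$\sum_k\gamma_k=w_1\le T$. We have $\sum w_k=nT/2$ and
$\sum w_k^2=nT^2/4+n(n^2-1)/12$. Summation by parts gives
$\sum\gamma_kk(T-k)=\sum w_k(2w_k-n)$. Hence the traceless part
$W^\circ(r)=W(r)-(n/2)I$ satisfies
\begin{equation}\label{weights}
\|W^\circ(r)\|_F^2=\frac12\sum_k\gamma_kk(T-k)=\frac{\nu T^2-n/3}{4}.
\end{equation}
This identity holds for every sample. It takes the place of a moment condition.

Let $\Pi$ be uniform on $\cG$ and independent of the data. Then $\Pi\cE$ has the
law of $\cE$, and replacing $\cE$ by $\Pi\cE$ replaces $P_k$ by $\Pi P_k\Pi'$.
We may therefore hold the $P_k$ fixed and replace each deterministic matrix $X$
by $X^\Pi=\Pi'X\Pi$. The means and variances below are computed in this way, and
the bounds do not depend on the fixed $P_k$. For a bilinear form $b$ on
matrices, put $\tr_{\cA}b=\sum_ib(B_i,B_i)$, where $(B_i)$ is an orthonormal
basis of $\cA$.

\begin{lemma}\label{avg}
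Let $X$ be a $T\times T$ matrix.

(1) For $B\in\cA$ and any bilinear form $b$,
\[
\E B^\Pi=0,\qquad
\E\,b(X^\Pi,B^\Pi)=\langle X,B\rangle\,\frac{\tr_{\cA}b}{\dim\cA}.
\]

(2) Let $Q$ be a quadratic form with $0\le Q(\cdot)\le\kappa\|\cdot\|_F^2$. If
all rows and columns of $X$ have squared norm at most $\theta$, then
$\Var Q(X^\Pi)\le C\kappa\theta\,\E Q(X^\Pi)$.
\end{lemma}

\begin{proof}
(1) The only $\cG$-invariant element of $\cA$ is zero, so $\E B^\Pi=0$. The
second formula is an instance of Schur's lemma, which we check directly. Write
its left side as $\langle X,\Psi B\rangle$. The linear map $\Psi$ commutes with
conjugation by $\cG$.

Take $(x,y)=(e_1-e_2,e_3-e_4)$ in case (P) and $(x,y)=(e_1,e_2)$ in case (S).
The group contains the reflections along $x$ and $y$, and an element exchanging
$x$ and $y$. A matrix that is odd under both reflections and even under the
exchange is a multiple of $B_0=xy'+yx'$. Hence $\Psi B_0=\lambda B_0$ for some
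$\lambda$, and the same holds on the orbit of $B_0$.

This orbit spans $\cA$. That is clear in case (S). In case (P), a matrix
$B\in\cA$ orthogonal to the orbit has $B_{ik}+B_{jl}=B_{il}+B_{jk}$ for all
distinct $i,j,k,l$. Summing over $j,l$ gives
$\{(T-2)(T-3)+2\}B_{ik}=-2(T-3)B_{ik}$, so $B=0$. Thus $\Psi B=\lambda B$ on
$\cA$. Taking $X=B=B_i$ and summing over $i$ gives
$\lambda\dim\cA=\tr_{\cA}b$.

(2) Let $\tau_v=I-2vv'$. Give weight $\omega_v=1/T$ to each
$v=(e_i-e_j)/\sqrt2$, $i<j$. In case (S), also give weight $1$ to each $v=e_i$.
The random transposition walk has spectral gap $2/T$ (Diaconis and Shahshahani,
1981). Combined with the Efron--Stein inequality for the signs, this gives
\[
\Var f(\Pi)\le C\sum_v\omega_v\,\E\{f(\Pi)-f(\Pi\tau_v)\}_+^2
\]
for every function $f$ on $\cG$. Write $X_1=X^\Pi$ and
$Q(\cdot)=\langle\cdot,\mathcal Q\,\cdot\rangle$ with $\mathcal Q$ self-adjoint.
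Then $V=\mathcal QX_1$ satisfies $\|V\|_F^2\le\kappa Q(X_1)$. Also
$\tau_vX_1\tau_v-X_1=vz_1'+z_2v'$ with $|z_1|,|z_2|\le C\sqrt\theta$. By
convexity,
\[
Q(X_1)-Q(\tau_vX_1\tau_v)\le-2\langle V,vz_1'+z_2v'\rangle
\le C\sqrt\theta\,(|V'v|+|Vv|).
\]
The claim follows from $\sum_v\omega_v(|V'v|^2+|Vv|^2)\le C\|V\|_F^2$.
\end{proof}

For a fixed matrix $V$ and $B\in\cA$, part (1) gives
\begin{equation}\label{lin}
\E\langle V,B^\Pi\rangle=0,\qquad
\E\langle V,B^\Pi\rangle^2=\|\proj V\|_F^2\,\|B\|_F^2/\dim\cA .
\end{equation}
The next lemma is the main step. It shows that the slope of $\psi$ is the same
for all $F$.

\begin{lemma}\label{expand}
In cases (P) and (S) there are $R_1=o_P(1)$ and $R_2=O_P(1)$ such that,
simultaneously for all $\delta$ with $|\delta|\,\|L\|\le1/2$,
\[
|\psi(\rho-\delta)-\psi(\rho)-\delta\nu J|
\le|\delta|\,\nu J\,\big(R_1+|\delta|\,\|L\|R_2\big).
\]
\end{lemma}

\begin{proof}
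The matrix $\E\,\Pi P_n\Pi'$ equals $(n/T)I$ in case (S). In case (P) it is at
most $nI/(T-1)+\iota\iota'/T$, and there $\|L\|^2\le C\mu^2=o(nJ/T)$. So in both
cases
\begin{equation}\label{XP}
\E\|XP_n\|_F^2\le Cx^2nJ/T\qquad\text{if}\quad
\|X\|_F\le x\sqrt J\ \text{ and }\ \|X\|\le x\|L\| .
\end{equation}
With $P_k^\perp=I-P_k$, define
\[
Q(X,X_1)=\sum_k\gamma_k\langle P_k^\perp XP_k,P_k^\perp X_1P_k\rangle,\qquad
Q(X)=Q(X,X)\le T\|XP_n\|_F^2\le T\|X\|_F^2 .
\]

{\it Step 1: the slope.} On the space of all symmetric matrices, the form
$\|P_k^\perp XP_k\|_F^2$ has trace $k(T-k)/2$, as one sees in an eigenbasis of
$P_k$. So the trace of $Q$ on that space is the number in \eqref{weights}. Since
$\cA$ has codimension at most $2T$ in it, $\tr_{\cA}Q=\nu T^2/4+O(T^2)$.

Next, $2\langle L,A\rangle=\|A\|_F^2$. This equals $2J$ in case (S). In case
(P) it equals $2J-O(\mu^2)=2J(1+o(1))$, by \eqref{projb}. Lemma \ref{avg}(1)
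now gives $\E\,2Q(L,A)=\nu J(1+o(1))$.

For the variance, use $4Q(L,A)=Q(L+A)-Q(L-A)$. The rows and columns of $L\pm A$
have squared norm at most $C\mu^2$ in case (P) and $C\mu$ in case (S). Both
bounds are $o(nJ/T)$. Also $\E Q(L\pm A)\le CnJ$ by \eqref{XP}. Lemma
\ref{avg}(2) with $\kappa=T$ gives $\Var Q(L\pm A)=o(n^2J^2)$. Therefore
\begin{equation}\label{slope}
2Q(L,A)=\nu J(1+o_P(1)).
\end{equation}

{\it Step 2: the projections.} Let $r=\rho-\delta$ and $U=(q_1,\dots,q_k)$. By
\eqref{resid}, $P_k(r)$ projects onto the column space of $U+\Gamma$, where
\[
\Gamma=\delta P_k^\perp LU(I+\delta U'LU)^{-1},\qquad U'\Gamma=0,\qquad
\|\Gamma\|\le1,\qquad\|\Gamma\|_F\le2|\delta|\,\|LP_n\|_F .
\]
Thus $P_k(r)=(U+\Gamma)(I+\Gamma'\Gamma)^{-1}(U+\Gamma)'$. In nuclear norm this
differs from $P_k+\Gamma U'+U\Gamma'$ by at most $3\|\Gamma\|_F^2$. Moreover
$\Gamma-\delta P_k^\perp LU=-\delta\Gamma U'LU$. Hence
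\begin{equation}\label{Pexp}
\|P_k(r)-P_k-\delta(P_k^\perp LP_k+P_kL'P_k^\perp)\|_*
\le C\delta^2\|LP_n\|_F^2 .
\end{equation}
By \eqref{projb} and \eqref{resid}, $\|A_r\|\le C\|L\|$. It follows that
\begin{equation}\label{rem}
|\psi(r)-\langle W,A_r\rangle-2\delta Q(L,A_r)|
\le C\delta^2\|L\|\,T\|LP_n\|_F^2,
\end{equation}
and $T\|LP_n\|_F^2=O_P(nJ)$ by \eqref{XP}.

{\it Step 3: the dependence of $A_r$ on $r$.} By \eqref{resid},
$A_r=A+\sum_{j\ge1}(-\delta)^jA^{(j)}$, where
$A^{(j)}=\proj\{L^{j+1}+(L')^{j+1}\}$. We have
$\|A^{(j)}\|_F\le2\|L\|^j\sqrt J$ and $\|A^{(j)}\|\le C\|L\|^{j+1}$. Since
$\|\proj W\|_F\le\|W^\circ\|_F$, formulas \eqref{weights}, \eqref{lin} and
\eqref{XP} give
\[
\E|\langle W,A^{(j)}\rangle|\le C\|L\|^j\sqrt{nJ},\qquad
\E|Q(L,A^{(j)})|\le C\|L\|^jnJ .
\]
Bound $|\delta|^{j}$ by $|\delta|(2\|L\|)^{1-j}$ and sum over $j$. Uniformly in
$\delta$,
\[
|\langle W,A_r-A\rangle|\le|\delta|\,\|L\|\,O_P(\sqrt{nJ}),\qquad
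|Q(L,A_r-A)|\le|\delta|\,\|L\|\,O_P(nJ).
\]
The first bound is $|\delta|\,o_P(nJ)$, because $\|L\|\le\sqrt J$. Together with
\eqref{slope} and \eqref{rem}, this proves the lemma.
\end{proof}

\begin{lemma}\label{start}
In cases (P) and (S), $|\tilde\rho-\rho|\,\|L\|=o_P(1)$.
\end{lemma}

\begin{proof}
We first show that $\rho_1-\rho=O_P(J^{-1/2})$. This part uses only
permutations and \eqref{mu}, so we take $\cG$ and $\cA$ as in case (P). Let
$\eps$ be the first column of $\cE$, scaled so that $q=M_0\eps$ is a unit
vector. Let $\bar\eps$ be its mean and $x=L\eps$. Then
$\rho_1-\rho=q'x/|M_0x|^2$. For a fixed vector $v$ and for $B\in\cA$,
\begin{equation}\label{qmom}
\E(v'q)^2=|M_0v|^2/(T-1),\qquad \E(q'Bq)^2\le C\|B\|_F^2/T^2 .
\end{equation}

We have $x=Lq+\bar\eps L\iota$ and $|Lq|^2=O_P(\mu)$. By \eqref{center} with
$X=H$, $q'Lq=q'Aq/2-\sum_ta_tq_t^2$. The last sum has expected absolute value at
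most $|a|/\sqrt T\le C\mu/T$. Hence $q'Lq=O_P(\sqrt{\mu/T})$. Also
\[
|\bar\eps\,q'L\iota|=|\bar\eps M_0L\iota|\,O_P(T^{-1/2})
\le(|M_0x|+|Lq|)\,O_P(T^{-1/2}).
\]
So $|q'x|\le(|M_0x|+\sqrt\mu)\,O_P(T^{-1/2})$, and it suffices to prove
$\mu/|M_0x|^2=O_P(1)$.

Fix $K\ge1$ and let $p=\min(\lfloor T/3\rfloor,\lceil KT/\mu\rceil)$. Among the
frequencies $2\pi j/T$ in $(0,\pi)$, take the $p$ lowest if $\rho\ge0$ and the
$p$ highest if $\rho<0$. Let $P_*$ project onto the corresponding $2p$ sines and
cosines. The matrix $P_*-2pM_0/(T-1)$ lies in $\cA$, and its squared Frobenius
norm is at most $2p$. Put $v=P_*e_T/|P_*e_T|$ and $z=(P_*-vv')q$. By
\eqref{qmom}, with probability at least $1-C/p$,
\[
|z|^2=q'P_*q-(v'q)^2\ge p/T\ge c/\mu .
\]
We have $z\perp\iota$ and $z_T=0$; put $z_0=0$. Since
$\eps_t=x_{t+1}-\rho x_t$ for $t<T$,
\[
|z|^2=z'\eps=\sum_{t=1}^Tx_t(z_{t-1}-\rho z_t).
\]
The vector $(z_{t-1}-\rho z_t)_t$ is a cyclic convolution of $z$. It is
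therefore orthogonal to $\iota$, and by the choice of frequencies its norm is at
most $(|1-|\rho||+2\pi p/T)|z|\le CK|z|/\mu$. Hence $|M_0x|^2\ge c\mu/K^2$ with
probability at least $1-C/K-o(1)$. This proves $\rho_1-\rho=O_P(J^{-1/2})$. Case
(P) follows, since there $\|L\|^2/J\le C\mu/T\to0$.

Now consider case (S), with its own $\cG$ and $\cA$. Let
$k=\lceil\sqrt n\rceil$, $U=(q_1,\dots,q_k)$, $\delta=\rho-\rho_1$ and
$G=U'(I+\delta L)'(I+\delta L)U$. The first $k$ columns of $\cE$ equal $U$ times
an invertible matrix, which cancels in $\tilde\rho$. Thus
\[
\tilde\rho-\rho=\frac{\tr(G^{-1}U'HU)}{2\tr(G^{-1}U'L'LU)} .
\]
The variable $\|LU\|_F^2$ has mean $kJ/T$. By Lemma \ref{avg}(2) with
$\kappa=1$, its variance is at most $C\mu kJ/T$. So
$\|LU\|_F^2=(kJ/T)(1+o_P(1))$, and $\|G-I\|_F=O_P(\sqrt{k/T})=o_P(1)$. The
denominator is therefore $(2kJ/T)(1+o_P(1))$.

The form $\|U'XU\|_F^2$ has trace $k(k+1)/2$ on the symmetric matrices. So Lemma
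\ref{avg}(1) gives $\|U'HU\|_F=O_P(k\sqrt J/T)$, while \eqref{lin} gives
$\tr(U'HU)=O_P(\sqrt{kJ}/T)$. The numerator is at most
$|\tr(U'HU)|+\|G^{-1}-I\|_F\|U'HU\|_F=o_P(k\sqrt J/T)$ in absolute value. Hence
$\tilde\rho-\rho=o_P(J^{-1/2})$, and $\|L\|\le\sqrt J$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(1) By \eqref{weights}, \eqref{lin} and $\|A\|_F^2\le2J$,
\begin{equation}\label{var}
\E\psi(\rho)=0,\qquad
\E\psi(\rho)^2\le\frac{(\nu T^2/4)\,2J}{T(T-3)/2}=\frac{T}{T-3}\,\nu J .
\end{equation}
Put $\delta_*=-2\psi(\rho)/(\nu J)$, so that $|\delta_*|\,\|L\|=O_P(n^{-1/2})$.
Lemma \ref{expand} gives $\psi(\rho-\delta_*)=-\psi(\rho)(1+o_P(1))$. With
probability tending to one, $\psi$ therefore has a zero within $|\delta_*|$ of
$\rho$, and then $|\hat\rho-\rho|\le2|\tilde\rho-\rho|+|\delta_*|$. By Lemma
\ref{start}, $|\hat\rho-\rho|\,\|L\|=o_P(1)$. Lemma \ref{expand} at
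$\delta=\rho-\hat\rho$ now gives $\psi(\rho)=(\hat\rho-\rho)\nu J(1+o_P(1))$, as
required.

(2) Let $Y_0$ follow \eqref{model} with coefficient $r$ and $F=N(0,I)$. Let $U$
be the $T\times n$ Gram--Schmidt factor of its first $n$ columns. Then
$Y_0=[U,0]\,g$, where $[U,0]$ is $U$ padded to $N$ columns and $g=g(Y_0)$ lies
in the group of $N\times N$ upper triangular matrices with positive diagonal.
This group is solvable, hence amenable. So it carries probability measures
$\pi_j$ such that, for every $g$, the total variation distance between $\pi_j$
and its left translate by $g$ tends to zero (Reiter's condition; see Bondar and
Milnes, 1981).

Let $B\sim\pi_j$ be independent of $Y_0$. Given $B$, the matrix $Y_0B$ follows
the model with $\Omega=B'B$. Conditioning on $Y_0$ and using dominated
convergence, we get for every $r$
\begin{equation}\label{HS}
d_{TV}\big(Y_0B,\ [U,0]B\big)\to0\qquad(j\to\infty).
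\end{equation}
For a bounded loss and any prior on $r$, the worst risk over $(r,\Omega)$ is
therefore at least the Bayes risk when only $U$ is observed.

We compute the law of $U$. Write the first $n$ columns of $Y_0$ as $UR$. Their
density is a constant times $\exp(-\|D_rUR\|_F^2/2)$, and the Jacobian of the
factorization is $\prod_kR_{kk}^{T-k}$. Let $V$ be the triangular Gram--Schmidt
factor of $D_rU$. The substitution $R\mapsto VR$ has Jacobian
$\prod_kV_{kk}^{n-k+1}$. Integrating out $R$, the density of $U$ relative to the
uniform law is
\[
p_r(U)=\prod_kV_{kk}^{-2w_k}=\prod_k\det(U_k'D_r'D_rU_k)^{-\gamma_k},
\]
where $U_k$ consists of the first $k$ columns of $U$. Since
$\partial_rD_r=-L_rD_r$,
\begin{equation}\label{score}
\partial_r\log p_r(U)=\langle W(r),H_r\rangle .
\end{equation}
Under $r$, the law of $W(r)$ is invariant under all orthogonal conjugations.
These act irreducibly on the traceless symmetric matrices, a space of dimension
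$(T-1)(T+2)/2$. By \eqref{weights}, the Fisher information is
\[
\frac{\|W^\circ(r)\|_F^2\,\|H_r\|_F^2}{(T-1)(T+2)/2}\le\nu J(r).
\]
Put $h=\sqrt{\nu J(\rho_0)}\,(r-\rho_0)$. By \eqref{resid}, the information for
$h$ is at most $(1-K/\sqrt\nu)^{-2}$ on $[-K,K]$. If an estimator of $h$ is
clipped to $[-K,K]$, its squared error is at most the loss in the theorem. Take
the prior density $K^{-1}\cos^2(\pi h/2K)$ on $[-K,K]$, whose information is
$\pi^2/K^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes
squared error below by the reciprocal of the sum of the average Fisher
information and the prior information. This is the stated bound.
\end{proof}

\section{Applications}

We begin with the non-explosive cases. As no moments are assumed, we use a
truncated loss. For a set $\Theta$ of coefficients and a class $\cF_0$ of laws,
put
\[
\mathcal R_b(\Theta,\cF_0)=\inf_{\check\rho}\ \sup_{\rho\in\Theta,\,F\in\cF_0}
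\E\min\{\nu J(\rho)(\check\rho-\rho)^2,\,b\}.
\]

\begin{theorem}\label{minimax}
Suppose that either $\cF_0=\cF$ and $\Theta=\{|\rho|\le1-1/k_T\}$ with
$2\le k_T=o(n)$, or $\cF_0=\cF_s$ and $\Theta=\{|\rho|\le1+c_0/T\}$. Then
\[
\lim_{b\to\infty}\liminf_{n\to\infty}\mathcal R_b(\Theta,\cF_0)
=\lim_{b\to\infty}\limsup_{n\to\infty}\mathcal R_b(\Theta,\cF_0)=1,
\]
and $\hat\rho$ attains this value. The value is unchanged if $\cF_0$ is reduced
to the nonsingular centered normal laws.
\end{theorem}

\begin{proof}
The function $\min(x^2,b)$ is bounded and Lipschitz. By Theorem \ref{main}(1),
the risk of $\hat\rho$ is at most $\E Z^2+o(1)\le1+o(1)$ along every sequence in
$\Theta\times\cF_0$. For the lower bound, apply Theorem \ref{main}(2) with
$\rho_0=0$ and $K=\sqrt b/2$, and note that $J(\rho)/J(\rho_0)\to1$ uniformly on
the interval used there.
\end{proof}

\begin{remark}
Theorem \ref{main}(2) holds at every $\rho_0$, so the optimality is also local.
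For $N\ge T$, the optimal asymptotic squared error is $3(1-\rho^2)/T^2$ at a
fixed $|\rho|<1$, and $6/T^3$ at $\rho=1$.
\end{remark}

\begin{remark}
The function $\psi$ also gives confidence sets that need no limit law. Retain
$r$ if $|\psi(r)|$ is at most the $(1-\alpha)$-quantile of
$|\langle\Pi W(r)\Pi',A_r\rangle|$ over $\Pi\in\cG$. Since $\Pi\cE$ has the law
of $\cE$, the coverage is at least $1-\alpha$ for all $N$, $T$ and $\rho\in\R$.
This holds over $\cF$ with permutations and over $\cF_s$ with signed
permutations. The calculation \eqref{var} bounds the quantile by
$\{\nu J(r)T/(\alpha(T-3))\}^{1/2}$. Hence in cases (P) and (S), for fixed
$|h|>\alpha^{-1/2}$, Lemma \ref{expand} and Chebyshev's inequality show that the
false value $\rho+h/\sqrt{\nu J}$ is retained with probability at most
$(|h|-\alpha^{-1/2})^{-2}+o(1)$.
\end{remark}

\bigskip

We turn to testing $\rho=1$ against $\rho<1$. From now on
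$\sigma=(\sigma_1,\sigma_2,\dots)$ denotes independent uniform signs, $\Phi$ is
the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.
The following lemma is a special case of the results of de Jong (1987).

\begin{lemma}\label{dejong}
For symmetric matrices $B$ with zero diagonal and $\|B\|/\|B\|_F\to0$, the
variable $\sigma'B\sigma/(\sqrt2\|B\|_F)$ converges in law to $N(0,1)$.
\end{lemma}

Suppose instead that $v=2\|B\|_F^2$ is bounded and $\|B\|\to0$. Then the L\'evy
distance between $\sigma'B\sigma$ and $N(0,v)$ tends to zero, and the
$\alpha$-quantile of $\sigma'B\sigma$ is $-z_\alpha\sqrt v+o(1)$. To see this,
pass to a subsequence on which $v$ converges. Use the lemma if the limit is
positive, and Chebyshev's inequality if it is zero.

The matrix $W(1)$ is computed from the first differences of the data, and in
case (S) we have $\psi(1)=\sum_{s\ne t}W_{st}(1)$. Our test rejects when
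$\psi(1)$ is strictly below the lower $\alpha$-quantile of
$\sum_{s\ne t}\sigma_s\sigma_tW_{st}(1)$ given the data.

\begin{theorem}\label{unit}
Let $0<\alpha<1$, $h>0$, $\varsigma^2=\nu T(T-1)/2$ and $\rho_h=1-h/\varsigma$.

(1) The test has level $\alpha$ for all $N$, $T$ and $F\in\cF_s$.

(2) Its power at $\rho_h$ is at least $\Phi(h-z_\alpha)-o(1)$, uniformly over
$\cF_s$.

(3) For any tests of level $\alpha$ over $\cF_s$, the infimum over $\cF_s$ of
the power at $\rho_h$ is at most $\Phi(h-z_\alpha)+o(1)$.
\end{theorem}

\begin{proof}
(1) If $\rho=1$, replacing each $\eps_t$ by $\sigma_t\eps_t$ preserves the law
of the data and multiplies $W_{st}(1)$ by $\sigma_s\sigma_t$. It does not change
the critical value. Averaging over $\sigma$ gives the claim.

(2) Let $\rho=\rho_h$, so that $\nu J/\varsigma^2\to1$. Define matrices $B$ and
$\tilde B$ with zero diagonal by
\[
B_{st}=W_{st}H_{st}/\varsigma,\qquad\tilde B_{st}=W_{st}(1)/\varsigma
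\qquad(s\ne t).
\]
Both $W(1)$ and its diagonal part lie between $0$ and $TI$, so
$\|\tilde B\|\le T/\varsigma\to0$. By \eqref{weights},
$2\|\tilde B\|_F^2\le T/(T-1)$. The off-diagonal entries of $H$ are
$1+O(n^{-1/2})$, and $\|W\|_F\le T\sqrt n$. By \eqref{XP} and \eqref{Pexp},
$\|W(1)-W\|_F=O_P(\sqrt T)$. Hence $\|B-\tilde B\|_F=o_P(1)$.

It follows that $\|B\|=o_P(1)$ and $v=2\|B\|_F^2\le1+o_P(1)$. The critical value
divided by $\varsigma$ is $-z_\alpha\sqrt v+o_P(1)$. By Lemma \ref{expand},
$\psi(1)/\varsigma=\iota'B\iota-h+o_P(1)$. Sign changes of the innovations show
that $(\iota'B\iota,v)$ has the same law as $(\sigma'B\sigma,v)$. For
$0<\eta<h/2$, the power is therefore at least
\[
\PP\big(\sigma'B\sigma<h-\eta-z_\alpha\sqrt v\big)-o(1)
\ge\E\,\Phi\Big(\frac{h-2\eta}{\sqrt v}-z_\alpha\Big)-o(1)
\ge\Phi(h-2\eta-z_\alpha)-o(1),
\]
where the integrand is $1$ if $v=0$. Let $\eta\to0$.

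(3) By \eqref{HS}, it is enough to bound the power of randomized tests based on
$U$ with density $p_r$. By \eqref{score}, their score function is $\psi$ of case
(S). Integrating Lemma \ref{expand} shows that, under $\rho=1$ and for every
real $h$,
\[
\log(p_{\rho_h}/p_1)=-hZ-h^2/2+o_P(1).
\]
The same lemma, applied at $\rho_h$, shows that the left side is also bounded in
probability under $\rho_h$. So the two sequences of laws are contiguous. By Le
Cam's first lemma, every subsequential limit $Z_\infty$ of $Z$ satisfies
$\E\exp(-hZ_\infty-h^2/2)=1$ for all $h$. Hence $Z$ converges in law to
$N(0,1)$. The Neyman--Pearson lemma and Le Cam's third lemma give the bound (see
van der Vaart, 1998, Chapters 6 and 15).
\end{proof}

\begin{remark}
The power $\Phi(h-z_\alpha)$ is the envelope for independent normal units under
a common alternative (Moon, Perron and Phillips, 2007), with $\nu$ in place of
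$N$. Part (1) uses only sign changes, so it remains true if the independent
vectors $\eps_t$ have different laws in $\cF_s$. The symmetry assumption
excludes intercepts, which at $\rho=1$ would become incidental trends.
\end{remark}

\bigskip

Finally, let $1<|\rho|\le\bar\rho$ with $\bar\rho$ fixed. Constants may now
depend on $\bar\rho$. The signal is built from the first few innovations and the
estimation error from the last few. Under heavy tails, a covariance matrix
estimated from the whole sample may describe neither group. We therefore work in
a window at the end of the sample. Put
\[
\rho^\circ=\frac{y_{1T}-y_{1,T-1}}{y_{1,T-1}-y_{1,T-2}},\qquad
p=\min(N,\lfloor T/8\rfloor),\qquad
\ell=2\max\Big\{p,\ \Big\lceil\frac1{\log|\rho^\circ|}\Big\rceil+1\Big\}.
\]
Let $\cE_*(r)$ be the $\ell\times p$ matrix of residuals $y_{it}-ry_{i,t-1}$ for
the first $p$ units and the last $\ell$ periods. Define $\hat\rho_E$ as the
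smallest minimizer of
\[
\Delta(r)=\det\{\cE_*(r)'M_0\cE_*(r)\}\qquad\text{over}\qquad
|r-\rho^\circ|\le|\rho^\circ|^{-T/2}.
\]
If $|\rho^\circ|\le1$ or $\ell>T/4$, put $\hat\rho_E=\rho^\circ$. We need the
Littlewood--Offord inequality in the form proved by Kleitman (1970), and a
consequence of it.

\begin{lemma}\label{LO}
If $x_1,\dots,x_k$ are vectors in a Euclidean space with $|x_j|\ge\tau>0$, then
$\PP(|x_0+\sum_j\sigma_jx_j|<\tau)\le2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}$
for every $x_0$.
\end{lemma}

\begin{lemma}\label{small}
Let $m=\lceil1/\log|\rho|\rceil$, let $\ell\ge2m$ be even, and let
$\ell'\in\{\ell,2\ell\}$. Let $v_1,\dots,v_{\ell'}$ be vectors with
$\sum v_j=0$, $|v_j|\le1$ and $\sum|v_j|^2=d$. Let $g_1,\dots,g_{\ell'}$ be
numbers with $g_j=\rho^{-j}$ for $j\le\ell$, and let $\pi$ be a uniform
permutation. If $d\to\infty$ and $md/\ell\ge1/6$, then, uniformly in these data
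and in the vector $x_0$,
\[
\frac{md}{\ell}\,\Big|x_0+\sum_{j=1}^{\ell'}g_jv_{\pi(j)}\Big|^{-2}=O_P(1).
\]
\end{lemma}

\begin{proof}
Fix an integer $K\ge1$ and put $M=\min(96Km,\ell/2)\ge m$. For $j\le M$ let
$z_j=v_{\pi(j)}-v_{\pi(M+j)}$. Then $|z_j|^2\le4$, and $\sum_j|z_j|^2$ has mean
$\Lambda=2Md/(\ell'-1)$. We have $md/\ell\le\Lambda\le2\ell'$, and
$\Lambda\ge\min(16K,d/2)=16K$ for large $d$. Dropping the constraint that two
pairs of indices be disjoint gives
$\E|z_1|^2|z_2|^2\le(1+C/\ell')(\E|z_1|^2)^2$. So the variance of
$\sum_j|z_j|^2$ is at most $C\Lambda$, and this sum exceeds $\Lambda/2$ with
probability at least $1-C/K$.

Condition on the unordered pairs $\{\pi(j),\pi(M+j)\}$ and on the other values
of $\pi$, and assume that the last event holds. The vector in the lemma is then
distributed as $x_1+\sum_{j\le M}\sigma_ja_jz_j$, where $x_1$ is fixed and
\[
|a_j|=|\rho^{-j}-\rho^{-M-j}|/2\ge|\rho|^{-M}/4\ge a_*:=(e\bar\rho)^{-96K}/4 .
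\]
Since $|z_j|^2\le\Lambda/(4K)$, we can split $\{1,\dots,M\}$ into $K$ blocks,
each with $\sum|z_j|^2\ge\Lambda/(4K)$. The block sums of $\sigma_ja_jz_j$ are
independent and symmetric, and each such sum $X$ has $\E|X|^4\le3(\E|X|^2)^2$.
By the Paley--Zygmund inequality, each has norm at least
$\tau=a_*\sqrt{\Lambda/K}/4$ with probability at least $3/16$. So at least $K/8$
of them do, with probability at least $1-C/K$.

Now condition on the block sums up to sign and apply Lemma \ref{LO}. Altogether,
the norm of the vector is below $\tau$ with probability at most $C/\sqrt K$.
Since $\tau^2\ge a_*^2md/(16K\ell)$ and $K$ is arbitrary, the lemma follows.
\end{proof}

\begin{theorem}\label{explosive}
Let $F\in\cF$, $|\rho|\le\bar\rho$ and $|\rho|^T\ge T^{12}$. Then, as
$n\to\infty$,
\[
\hat\rho_E-\rho=O_P\big((nJ(\rho))^{-1/2}\big)
=O_P\Big(\frac{\rho^2-1}{\sqrt n\,|\rho|^T}\Big).
\]
No estimator has a faster rate uniformly over $\cF$ and over the neighborhoods
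in Theorem \ref{main}(2).
\end{theorem}

\begin{proof}
The last statement follows from Theorem \ref{main}(2). For the first, put
$\lambda=|\rho|^T$ and $m=\lceil1/\log|\rho|\rceil$. Then $m=o(T)$ and
$J\sim\lambda^2/(\rho^2-1)^2\le m^2\lambda^2$.

{\it Step 1: the starting value.} In this step $y_t$ and $\eps_t$ refer to the
first unit. We have
\[
\rho^\circ-\rho=\frac{\eps_T-\eps_{T-1}}{y_{T-1}-y_{T-2}},\qquad
y_{T-1}-y_{T-2}=\eps_{T-1}+(\rho-1)\sum_{j\le T-2}\rho^{T-2-j}\eps_j .
\]
Fix $K$. The number of $j\le K$ with
$|\eps_{2j-1}-\eps_{2j}|\ge|\eps_T-\eps_{T-1}|$ is uniform on $\{0,\dots,K\}$,
because these $K+1$ variables are i.i.d.\ and continuous. Condition on the $K$
unordered pairs and on all other innovations. The denominator becomes a constant
plus
$\frac12(\rho-1)^2\sum_{j\le K}\sigma_j|\rho|^{T-2-2j}|\eps_{2j-1}-\eps_{2j}|$.
By Lemma \ref{LO},
\[
\PP\big(|\rho^\circ-\rho|>2\bar\rho^{\,2K+2}(\rho-1)^{-2}\lambda^{-1}\big)
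\le C/\sqrt K .
\]
Thus $\rho^\circ-\rho=O_P(T^2/\lambda)$, where $\lambda\ge T^{12}$.

With probability tending to one, the search interval therefore contains $\rho$
and lies within $3\lambda^{-1/2}$ of it, and $\lceil1/\log|\rho^\circ|\rceil$
differs from $m$ by at most one. Then $\ell$ takes one of at most three
deterministic values, and it suffices to treat each of them as fixed. Each is
even and satisfies
\[
2\max(p,m)\le\ell\le6\max(p,m),\qquad\ell\le T/4 .
\]

{\it Step 2: the criterion.} From now on all vectors refer to the first $p$
units, and $L$ denotes the $\ell\times\ell$ version of $L_\rho$. Let $s=T-\ell$
and $g=(1,\rho,\dots,\rho^{\ell-1})'$. Let $\bar\eps$ be the mean of the last
$\ell$ innovations, and put $\xi=y_s+\bar\eps/(\rho-1)$. The lagged observations
in the window form the matrix $gy_s'+L\cE_*(\rho)$, and
$L\iota=(g-\iota)/(\rho-1)$. Write $M_0\cE_*(\rho)=UR$ with $U'U=I_p$. The
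matrix $R$ is invertible because $F\in\cF$. With $\tilde g=M_0g$,
$b=(R')^{-1}\xi$ and $\delta=\rho-r$,
\[
M_0\cE_*(r)R^{-1}=(I+\delta M_0L)U+\delta\tilde gb'
=(I+\delta M_0L)(U+\delta g_\delta b'),\qquad
g_\delta=(I+\delta M_0L)^{-1}\tilde g .
\]
On the search interval,
$|\delta|\,\|L\|\le3\lambda^{-1/2}\ell|\rho|^\ell\le T^{-2}$. So the first
factor multiplies the Gram determinant by $1+O(1/T)$, and
$|g_\delta-\tilde g|\le2T^{-2}|\tilde g|$. For any vector $x$, rotating $b$ to
the first axis shows that
\[
\det\{(U+xb')'(U+xb')\}=(1+x'Ub)^2+|b|^2|(I-UU')x|^2 .
\]
Put
\[
z=\delta|\tilde g||b|,\qquad a=\frac{\tilde g'Ub}{|\tilde g||b|},\qquad
\chi=\frac{|(I-UU')\tilde g|^2}{|\tilde g|^2}.
\]
Uniformly on the search interval, we obtain
\begin{equation}\label{quad}
\frac{\Delta(r)}{\Delta(\rho)}=\{1+O(T^{-1})\}
\Big[\{1+z(a+O(T^{-2}))\}^2+z^2\{\chi+O(T^{-2})\}\Big].
\end{equation}

{\it Step 3: the coefficients.} Permuting the last $\ell$ innovations leaves
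$\xi$ and $R$ unchanged, and permutes the entries of the centered vector $Ub$.
Hence $\E a^2=1/(\ell-1)$.

Comparing each of the last $m$ entries of $g$ with the entry $m$ places earlier
gives the lower bound in
\[
cm\rho^{2\ell}\le|\tilde g|^2\le|g|^2\le Cm\rho^{2\ell}.
\]
Let $v_j$ be the rows of an orthonormal basis of the orthogonal complement of
$\iota$ and the columns of $U$. Then $|(I-UU')\tilde g|=|\sum_jg_jv_j|$. Given
the unordered innovations in the window, we may take the $v_j$ to be a uniformly
permuted fixed list. Apply Lemma \ref{small} in reversed time, with $\ell'=\ell$
and $d=\ell-1-p\ge\ell/2-1$. It gives $1/\chi=O_P(1)$.

To bound $|b|$ below, pool the first $\ell$ and the last $\ell$ innovations. Let
$\eps^*$ be their mean and $\Sigma$ their centered sum of squares matrix. Then
$\Sigma\ge R'R$, so $|b|\ge|\Sigma^{-1/2}\xi|$. The $2\ell$ vectors
$\Sigma^{-1/2}(\eps_t-\eps^*)$ sum to zero, have norm at most one, and have
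total squared norm $p$. Condition on the unordered pooled innovations and on the
innovations between the two windows. The coefficient of $\eps_j$ in
$\rho^{-s}\xi$ is $\rho^{-j}$ for $j\le\ell$. So Lemma \ref{small} applies with
$\ell'=2\ell$ and $d=p$, and gives
\[
|b|^{-2}=O_P\big(\rho^{-2s}\ell/(mp)\big).
\]

{\it Step 4: conclusion.} At $r=\hat\rho_E$ the ratio \eqref{quad} is at most
one. Therefore
\[
z^2\{\chi-O(T^{-2})\}\le2|z|\{|a|+O(T^{-2})\}+O(T^{-1}),
\]
and Step 3 gives $z=O_P(\ell^{-1/2})$. Finally,
\[
|\hat\rho_E-\rho|=\frac{|z|}{|\tilde g||b|}
=O_P\Big(\frac1{m\lambda\sqrt p}\Big)=O_P\big((nJ)^{-1/2}\big),
\]
since $p\ge cn$.
\end{proof}

\begin{remark}
Theorem \ref{explosive} covers every fixed $|\rho|>1$, and the mildly explosive
roots $\rho=1+c/k_T$ with $c>0$ and $k_T=o(T/\log T)$. It gives the optimal rate
but not the optimal constant. Two ranges are not covered by our rate results:
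$T(|\rho|-1)\to\infty$ with $|\rho|^T<T^{12}$, and, for laws that are not
symmetric, the remaining coefficients within $O(1/n)$ of the unit circle.
The innovations are assumed independent over time throughout.
\end{remark}

\end{document}
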